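# EXACT BIT EXPONENTS AND A DEPTH LAW FOR INTERMEDIATE FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Between early and late fusion lie architectures in which modalities exchange compressed messages over several layers. We ask how many bits, and how many layers, such an architecture needs for a nonlinear target. For two modalities and any real-analytic scalar regression function depending on both, excess risk $\epsilon^2$ costs exactly $(\kappa+o(1))\log(1/\epsilon)$ bits on average. Here $\kappa$ is the rank of the mixed Hessian bordered by the two gradients. Late fusion has a different exponent $D$, the total dimension spanned by the partial gradients, which can be arbitrarily large even when $\kappa=2$. We also determine how depth closes this gap. The worst-case exponent with $T$ layers is of order $D^{(1-1/\kappa)^{T-1}}$, with constants depending only on $\kappa$. Hence order $\log\log D$ layers are necessary and sufficient for an exponent independent of the input dimension. Hessian ranks have long served as lower bounds for exact computation with smooth real messages, where they can be arbitrarily far from tight. Once messages are counted in bits, the bordered rank is the exact answer.

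## 1 INTRODUCTION

Multimodal systems differ in where their information streams meet (Baltrušaitis et al., 2019). Early fusion gives one encoder all observations, and late fusion compresses each observation in isolation. Many systems do neither. Networked sensors can respond to one another, and bottleneck transformers pass a few shared tokens between modality-specific streams at several layers (Nagrani et al., 2021). Their designers must decide how much information crosses between the streams and how often.

Anonymous (2026) showed that dimension alone cannot answer such questions, since one unrestricted real coordinate per modality already approaches the Bayes risk. A Lipschitz or bit budget restores a cost. For Gaussian regression, that paper identifies the early and late bit exponents with ranks of the regression matrix, and these ranks are also the exact factorization dimensions. Its rates concern linear targets and noninteractive encoders. This leaves open what replaces the ranks for a nonlinear target, and what intermediate fusion can save.

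The saving can be large. Suppose each modality observes a polynomial curve with $d$ coefficients, and the response is the abscissa where the curves cross. A late-fusion encoder does not know where the crossing is, so it must describe its whole curve. Interacting encoders can locate the crossing gradually and describe their curves only there. We show that every analytic target has a structure of this kind, and that exploiting it is optimal.

We make three contributions. **First**, we determine the intermediate-fusion exponent of every analytic scalar target of two modalities. Equivalently, we give a formula for the leading term of its communication complexity. **Second**, we determine the late-fusion exponent and prove a sharp worst-case law for all depths in between. **Third**, we derive bounds for any number of modalities and a risk lower bound for real-valued fusion networks under a Lipschitz budget.

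## 2 Relation to Existing Theory

The closest antecedents concern exact computation with smooth real-valued messages. Abelson (1978) used spans of partial gradients for noninteractive computation; see also Luo & Tsitsiklis (1994). Abelson (1980) bounded the number of interactive messages below by the rank of the mixed Hessian. The bordered mixed Hessian appears in lower bounds for economic message spaces (Chen, 1992). Integrable distributions with product leaves are a standard tool in that literature (Hurwicz & Reiter, 2006), and Lemma 2 belongs to this tradition. These bounds assume differentiable messages and do not apply to quantizers. Nor are they tight for exact computation: the polynomial-root problem has bounded Hessian rank but needs order $d$ real messages (Luo & Tsitsiklis, 1991).

Bit complexity has been studied for particular continuous problems, including convex optimization (Tsitsiklis & Luo, 1987) and resource allocation (Nisan & Segal, 2006). We borrow quantized iteration with a shrinking range from the former. Functional quantization gives precise distortion constants for scalar sources (Misra et al., 2011). Round hierarchies are known for discrete problems (Nisan & Wigderson, 1993), and infinite-round limits have been characterized for block source coding (Ma & Ishwar, 2009). We know of no earlier formula for the interactive exponent of a general analytic function, or of a corresponding depth law.

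Our converse combines the rectangle property of protocols (Yao, 1979) with an oscillatory integral estimate of Hörmander (1973). The bordered determinant is the rotational curvature of Phong & Stein (1986). Lemma 8 is a form of the classical $L^p$-improving estimate for the associated Radon transforms (Stein, 1993, Chapter XI), and we include its short proof.

## 3 Fusion Codes and Differential Ranks

There are $M\ge2$ modalities $X_m\in[0,1]^{p_m}$, possibly dependent. The observation $X$ has a bounded density on $Q=[0,1]^p$, where $p=\sum_mp_m$. The response $Y$ is real and square-integrable. We assume that $f(x)=\mathbb E[Y\mid X=x]$ is real analytic on a connected neighborhood of $Q$ and depends on every modality. A prediction $\hat f$ has excess risk $\mathbb E(f(X)-\hat f)^2$. Logarithms have base two, $L=\log(1/\epsilon)$, and $x_{-m}$ denotes all blocks except $x_m$.

In each layer of a *$T$-layer fusion code*, all modalities simultaneously broadcast a binary word. Each word is a Borel function of the sender's observation and the earlier transcript. It belongs to a finite prefix-free set determined by that transcript. A prediction head sees only the final transcript.

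Let $B_T(\epsilon)$ be the infimum of the expected transcript length over codes with excess risk at most $\epsilon^2$, and put $B_\infty=\inf_TB_T$. Define

$$\underline\gamma_T=\liminf_{\epsilon\downarrow0}B_T(\epsilon)/L,\qquad \overline\gamma_T=\limsup_{\epsilon\downarrow0}B_T(\epsilon)/L.$$

Late fusion is the case $T=1$. Early fusion quantizes $f(X)$ directly with $L+O(1)$ bits.

Two kinds of rank describe these costs. The first is global in the other modalities:

$$d_m=\max_{x_m}\dim\operatorname{span}\{\nabla_mf(x_m,y):y\in[0,1]^{p-p_m}\},\qquad D=\sum_md_m.\tag{1}$$

The second is computed at a single point:

$$\mathbf H_m(x)=\begin{pmatrix}0&\nabla_{-m}f^\top\\ \nabla_mf&\nabla_m\nabla_{-m}^\top f\end{pmatrix},\qquad \kappa_m=\max_{x\in Q}\operatorname{rank}\mathbf H_m(x).\tag{2}$$

For $M=2$, the two matrices are transposes, and we write $\kappa=\kappa_1=\kappa_2$.

A point is *regular* if every $\nabla_mf$ is nonzero and every $\mathbf H_m$ has rank $\kappa_m$ there. By analyticity, regular points form an open set of full measure. In particular, $\kappa_m\ge2$, and $\kappa_m$ can be read from first and second derivatives at one random input.

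## 4 The Late-Fusion Benchmark

**Theorem 1 (Late-fusion exponent).** *For every $M\ge2$, $B_1(\epsilon)=(D+o(1))L$.*

*Proof sketch.* Locally, the function $f(x_m,\cdot)$ is determined by $d_m$ of its values, which modality $m$ can quantize. Conversely, its message must serve $d_m$ independent choices of the other observations, so it must reveal $d_m$ independent values. Appendix A gives the details. □

For a linear scalar target, $D=M$, as in the Gaussian formula of Anonymous (2026). For a nonlinear scalar target, $D$ can be the full input dimension.

## 5 The Exact Cost of Intermediate Fusion

The next lemma replaces the observations by low-dimensional surrogates with the same response. Each modality can compute its surrogate once it knows the others. We call the resulting fixed point an *anchor*.

**Lemma 2 (Anchors).** *Near a regular point $x^0$, the coordinates split as $x_m=(u_m,z_m)$, with $u_m\in\mathbb R^{\kappa_m-1}$, so that the following holds. Let $x$ and $\bar x=(\bar u,\bar z)$ be close to $x^0$ and within distance $\rho$ of each other. Identify $u$ with the point $(u,\bar z)$. There are a point $u^*$, smooth in $x$ and within $C\rho$ of $\bar u$, and maps $U_m(x_m,\cdot)$ such that, for every $m$,*

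$$u_m^*=U_m(x_m,u^*_{-m}),\qquad f(x)=f(u^*)=f(x_m,u^*_{-m}),\tag{3}$$

$$\nabla_{-m}f(x_m,u^*_{-m})=\lambda_m\nabla_{-m}f(u^*),\qquad|\lambda_m-1|\le C\rho.\tag{4}$$

*The map $U_m(x_m,\cdot)$ depends on $\bar x$ but not on $x_{-m}$. On a fixed neighborhood of $u^0_{-m}$, it is $C\rho$-Lipschitz and has uniformly bounded derivatives of each order.*

**Theorem 3 (Exact intermediate-fusion exponent).** *Let $M=2$. Then*

$$B_\infty(\epsilon)=(\kappa+o(1))\log(1/\epsilon),\qquad\lim_{T\to\infty}\overline\gamma_T=\kappa.\tag{5}$$

*The upper bounds are attained with error at most $\epsilon$ at every input. Every code whose transcripts have at most $B$ bits has excess risk at least $c\,2^{-2B/\kappa}$, whatever its depth. If all points of $Q$ are regular, such codes attain excess risk $2^{-2B/\kappa+O(\sqrt B)}$.*

*Proof sketch.* The anchor has $2\kappa-2$ coordinates. Quantized iteration finds them to accuracy $\sqrt\epsilon$ with about $(\kappa-1)L$ bits. By (4), the remaining first-order error involves only one scalar per modality. Refining these two scalars from $\sqrt\epsilon$ to $\epsilon$ costs about $L$ more bits.

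For the converse, the inputs producing a given transcript form a product set $R$. Locally, the part of $R$ on which $f$ is within $\epsilon$ of a constant has measure at most $C\epsilon|R|^{1-1/\kappa}$. Summing over transcripts bounds the success probability by $C\epsilon2^{B/\kappa}$. Appendices B and C give the proofs. □

For more modalities, let $\kappa_{mm'}$ be the largest rank of the bordered Hessian of the pair $(x_m,x_{m'})$ with the other blocks frozen.

**Theorem 4 (Several modalities).** *For every $M\ge2$,*

$$\max\Big\{\max_m\kappa_m,\ \frac M2\min_{m\ne m'}\kappa_{mm'}\Big\}\le\underline\gamma_\infty\le\overline\gamma_\infty\le\frac12\sum_m\kappa_m.\tag{6}$$

The two sides differ by a factor of at most $M/2$. They coincide when all the ranks in (6) are equal.

Theorem 3 also constrains unquantized networks. It gives an approximate counterpart of Abelson's bound that needs no smoothness in the observations.

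**Corollary 5 (Lipschitz fusion networks).** *Let $M=2$, and let a $T$-layer network broadcast $r$ numbers in $[0,1]$ in total, where $1\le r<\kappa$. Suppose each message and the head are $\Lambda$-Lipschitz in the preceding messages, in the maximum norm, with $\Lambda\ge1$. Then the excess risk is at least $c_T\Lambda^{-2Tr/(\kappa-r)}$.*

*Proof.* Rounding every message to $b$ bits changes the prediction by at most $T\Lambda^T2^{-b}$. By Theorem 3, the root excess risk is at least $c2^{-rb/\kappa}-T\Lambda^T2^{-b}$. Take the least $b\ge1$ for which the second term is at most half the first. □

## 6 Fusion Depth and a Doubly Logarithmic Threshold

Theorems 1 and 3 give the exponents at depth one and at unlimited depth. The next theorem describes the passage between them.

**Theorem 6 (Depth law).** *Let $M=2$ and $\beta=1-1/\kappa$. For every target and every $T\ge1$,*

$$\overline\gamma_T\le\kappa4^\kappa D^{\beta^{T-1}}.\tag{7}$$

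*Conversely, for all integers $d\ge\kappa\ge2$, there is a target with bordered rank $\kappa$ and $D=2d$ such that, under the uniform law and for every $T\ge1$,*

$$\underline\gamma_T\ge c_\kappa D^{\beta^{T-1}}.\tag{8}$$

*The constant $c_\kappa>0$ depends only on $\kappa$.*

*Proof sketch.* Given an approximate anchor, each modality sends a Taylor polynomial of $U_m$ of degree below $j$. This takes order $j^{\kappa-1}$ coefficients and multiplies the number of correct digits by $j$.

For the converse, let $a_t$ measure how much a modality knows about a latent intersection point after $t$ layers. We test one message against many conditionally independent copies of the other modality. Polynomial interpolation then gives $a_t\lesssim B/j^{\kappa-1}+ja_{t-1}$, where $B$ is the total cost. Optimizing $j$ gives the same recursion in both directions. Appendix D contains the proof. □

For $\kappa=2$, successive worst-case exponents have orders $D,\sqrt D,D^{1/4},\ldots$. In general, the depth necessary and sufficient to bring the worst-case exponent down to a large constant depending on $\kappa$ is

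$$\frac{\log\log D}{\log(\kappa/(\kappa-1))}+O_\kappa(1).$$

## 7 Targets with Closed-Form Exponents

Table 1: Exponents for two $d$-dimensional modalities. The last target is the case $\kappa=2$ of Appendix D.2, with $d\ge2$ and $\tau$ small.

| Target | Late, $D$ | Intermediate, $\kappa$ |
|---|---|---|
| $g(a(x_1)+b(x_2))$, with scalar $a,b$ | $2$ | $2$ |
| $\langle x_1,x_2\rangle$ | $2d$ | $d+1$ |
| Root near zero of $c+\tau\sum_{i=0}^{d-1}(x_{1i}+x_{2i})c^i$ | $2d$ | $2$ |

Interaction saves nothing in the first row, about half in the second, and a factor $d$ in the third. Exact smooth computation of a polynomial root needs order $d$ real messages (Luo & Tsitsiklis, 1991). The agreement between exact dimensions and bit exponents in Gaussian regression therefore fails for interactive nonlinear prediction.

Small bordered rank arises naturally from shared latent variables. Suppose $f(x)=\min_{\theta\in\mathbb R^k}\{a(x_1,\theta)+b(x_2,\theta)\}$, with analytic $a,b$ and a nondegenerate minimizer that is analytic in $x$. Registration scores and profile likelihoods have this form. The mixed Hessian is $-a_{x_1\theta}(a_{\theta\theta}+b_{\theta\theta})^{-1}b_{\theta x_2}$, so $\kappa\le k+2$ in every input dimension.

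## 8 Discussion and Conclusion

Late fusion pays for every direction of a modality that matters for some value of the other observation. Intermediate fusion pays only for the rank of their interaction at the observed pair. At fixed rank, doubly logarithmic depth removes the dependence of the exponent on the input dimension.

The results concern a known target as $\epsilon\downarrow0$. Lower-order terms depend on the target, and learning is not addressed. For targets with irregular points, our upper bound controls expected length, and the worst-case length remains open. We also leave open the exact exponent for vector responses, the gap in (6) for $M\ge3$, and the sharp rate in Corollary 5.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been refereed or formally verified.

## A Proof of the Late-Fusion Exponent

Throughout the appendices, constants never depend on $\epsilon$ or on the code being bounded. We write $|\cdot|$ for the maximum norm of a vector and the Lebesgue measure of a set. In upper bounds it suffices to achieve error $C\epsilon$, since $\epsilon$ can be rescaled.

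**Upper bound.** Choose $y^1,\dots,y^{d_m}$ whose gradients in (1) are independent at some $x_m$, and put $F_m(x_m)=(f(x_m,y^i))_{i\le d_m}$. By analyticity, $F_m$ is a submersion on an open set of full measure. On that set, maximality of $d_m$ places every $\nabla_mf(x_m,y)$ in the row space of the Jacobian of $F_m$.

Complete $F_m$ to local analytic coordinates ranging over a box. Then $f(\cdot,y)$ is independent of the added coordinates, and it is Lipschitz in $F_m$ uniformly in $y$. In particular, near almost every point,

$$f(x)=g(F_1(x_1),\dots,F_M(x_M))\quad\text{with }g\text{ analytic}.\tag{9}$$

Cover a compact set of $X_m$-probability at least $1-\eta$ by finitely many such charts. On this set, modality $m$ sends a chart index and $F_m(x_m)$ to accuracy $\epsilon$. Elsewhere it sends $x_m$ to accuracy $\epsilon$. Two inputs with the same word define functions $f(x_m,\cdot)$ within uniform distance $C\epsilon$, so the head can evaluate $f$ at representatives. The expected cost is at most $(D+\eta p)L+O(1)$, and $\eta$ is arbitrary.

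**Lower bound.** Fix $m$, a length $B$, and a tolerance $t$, and write $d=d_m$. Given the word of modality $m$, the prediction is a function of $y=x_{-m}$ alone. If the word sent at $x_m$ has length at most $B$, let $\pi(x_m)$ be the measure of the $y$ with error at most $t$. Otherwise put $\pi(x_m)=0$.

Then $\int\pi^d$ is the measure of the tuples $(x_m,y^1,\dots,y^d)$ with a short word and $d$ errors at most $t$. The map $x_m\mapsto(f(x_m,y^i))_i$ is a submersion on an open set of tuples of full measure. Take a compact subset whose complement has measure at most $\eta$. A finite cover and a change of variables show that each word contributes at most $C_\eta t^d$ on this subset. There are at most $2^B$ short words, so

$$\Big(\int\pi\Big)^d\le\int\pi^d\le\eta+C_\eta2^Bt^d.$$

Take $t=L\epsilon$ and $B=(1-\eta')dL$ with $\eta'>0$. Since $\eta$ is arbitrary, $\int\pi\to0$. The density of $X$ is bounded, and the error exceeds $t$ with probability at most $L^{-2}$. Hence the word is longer than $B$ with probability tending to one. Summing over $m$ and letting $\eta'\downarrow0$ proves Theorem 1.

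## B Anchors and the Intermediate-Fusion Construction

### B.1 Proof of Lemma 2

At regular points, define

$$\mathcal K_m=\{\xi\in\mathbb R^{p_m}:\partial_\xi f=0,\ \partial_\xi\nabla_{-m}f\in\mathbb R\,\nabla_{-m}f\}.$$

Define $\mathcal K_{-m}\subset\mathbb R^{p-p_m}$ by exchanging $m$ and $-m$. Deleting the first coordinate maps the left and right null spaces of $\mathbf H_m$ isomorphically onto $\mathcal K_m$ and $\mathcal K_{-m}$. Both therefore have codimension $\kappa_m-1$ and vary smoothly. For $m'\ne m$, we have $\mathcal K_{m'}\subset\mathcal K_{-m}$, because $\nabla_mf$ is a subvector of $\nabla_{-m'}f$.

Choose coordinates $u_m$ whose directions span a complement of $\mathcal K_m(x^0)$. Near $x^0$, the space $\mathcal K_m$ has a unique basis of smooth vector fields

$$V_{m,i}=\partial_{z_{m,i}}+\omega_{m,i}(x)\cdot\partial_{u_m}.$$

We claim that $\mathcal K_m$ is constant along $\mathcal K_{-m}$. Fix $x_m$, put $\nu=\nabla_mf/\|\nabla_mf\|_2$, and consider $G:x_{-m}\mapsto(f,\nu)$. Its derivative has kernel $\mathcal K_{-m}$, so its rank is constant. Its image is thus locally a submanifold $Z$, and the range of its derivative is the tangent space $T_GZ$.

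A vector belongs to $\mathcal K_m$ exactly when it is orthogonal to $\nu$ and to $\partial_\zeta\nu$ for every $\zeta\in\mathbb R^{p-p_m}$ with $\partial_\zeta f=0$. The latter vectors are precisely the $\dot\nu$ with $(0,\dot\nu)\in T_GZ$. Hence $\mathcal K_m$ is locally determined by the value of $G$, which proves the claim.

It follows that $V_{m',j}\,\omega_{m,i}=0$ for $m'\ne m$. Consequently $[V_{m,i},V_{m',j}]=0$.

Given $x$ and $\bar x$, freeze the numbers $\zeta_{m,i}=\bar z_{m,i}-z_{m,i}$. Let $\Phi_m$ be the time-one flow of $\sum_i\zeta_{m,i}V_{m,i}$. It changes only block $m$ and shifts $z_m$ by $\zeta_m$. It preserves $f$ and the direction of $\nabla_{-m}f$. The flows for different $m$ commute.

The point $u^*=\Phi_1\cdots\Phi_M(x)$ lies on the slice $z=\bar z$, within $C\rho$ of $\bar x$. Applying $\Phi_m$ last shows that

$$u^*=\Phi_m(x_m,u^*_{-m}).$$

Let $U_m(x_m,u_{-m})$ be the $u_m$-component of $\Phi_m(x_m,u_{-m})$. This gives (3) and the proportionality in (4). The two gradients in (4) are bounded away from zero and evaluated at points $O(\rho)$ apart, so $|\lambda_m-1|\le C\rho$.

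Finally, $U_m$ is jointly smooth and is independent of $u_{-m}$ when $\zeta_m=0$. Its derivative in $u_{-m}$ is therefore $O(\rho)$. □

### B.2 Quantized iteration

Call a quantity *public* if the transcript determines it.

**Lemma 7.** *Let $S$ take values in $\mathbb R^k$, with each coordinate function known to some modality. Suppose that $|S(s)-s^*|\le\sigma|s-s^*|$ on the ball of radius $\delta$ about $s^*$, where $0<\sigma\le1/4$. Given a public point in this ball, one layer of $k\log(1/\sigma)+O(k)$ bits produces a public point within $2\sigma\delta$ of $s^*$.*

*Proof.* At the public point $s$, each coordinate of $S(s)-s$ lies in $[-2\delta,2\delta]$. Its owner broadcasts it to accuracy $\sigma\delta$. Add the broadcast vector to $s$. □

### B.3 The code

Fix a compact set $\mathcal C$ of regular points with probability at least $1-\eta$. A finite cover makes the constants of Lemma 2 uniform near $\mathcal C$. Let $\rho\to0$ with $\sqrt\epsilon=o(\rho)$.

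In the first layer, the modalities announce the grid cell of side $\rho$ containing $x$. If the cell misses $\mathcal C$, they next send all coordinates to accuracy $\epsilon$. Otherwise, they apply Lemma 2 with $\bar x$ the cell center and proceed in two phases.

**Locating the anchor.** Start from $\bar u$ and apply Lemma 7 repeatedly to $(U_m)_m$, with $\sigma=C\rho$. Stop at a public $\tilde u$ with $|\tilde u-u^*|\le\sqrt\epsilon$.

**Correcting the first-order error.** Since $\mathcal K_m\perp\nabla_mf$, there is a coordinate direction $e_m$ in the $u_m$-space for which $b_m=\partial_{e_m}f(\bar x)$ is bounded away from zero. For $s\in\mathbb R^M$, put $u(s)=(\tilde u_m+s_me_m)_m$ and

$$S_m(s)=s_m+\frac{f(x_m,u_{-m}(s))-f(u(s))}{b_m}.$$

Modality $m$ knows $S_m$. For $|s|\le\rho$, both arguments of $f$ are within $C\rho$ of $\bar x$. The leading terms in every partial derivative of $S_m$ therefore cancel, and $S$ is $C\rho$-Lipschitz there. By (3), $|S(0)|\le C\sqrt\epsilon$. The contraction principle gives a fixed point $s^*$ with $|s^*|\le C\sqrt\epsilon$.

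Start from zero and apply Lemma 7 until a public $s$ satisfies $|s-s^*|\le\epsilon$. The head outputs $f(u(s))$.

**Error.** Write $u=u(s^*)$ and $a_m=\nabla_{u_m}f(u^*)\cdot(u_m-u^*_m)$. Since $|u-u^*|\le C\sqrt\epsilon$, Taylor's formula and (3)–(4) give

$$f(u)=f(x)+\sum_ma_m+O(\epsilon),\qquad f(x_m,u_{-m})=f(x)+\lambda_m\sum_{m'\ne m}a_{m'}+O(\epsilon).$$

The left sides agree because $s^*$ is a fixed point. Thus $a_m=(\lambda_m-1)\sum_{m'\ne m}a_{m'}+O(\epsilon)$. For small $\rho$, this forces $\max_m|a_m|=O(\epsilon)$. The output is therefore $f(x)+O(\epsilon)$.

**Cost.** Put $\ell=\log(1/\rho)$. Each phase takes at most $L/(2\ell-O(1))+O(1)$ layers. A layer costs $\ell+O(1)$ bits per coordinate. The phases have $\sum_m(\kappa_m-1)$ and $M$ coordinates, respectively. Including the cell index, the total is at most

$$\frac L2\sum_m\kappa_m+O(\ell+L/\ell).\tag{10}$$

The remaining cells add at most $\eta pL+O(\ell)$ to the expected cost.

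Taking $\ell=\sqrt L$ and then $\eta\downarrow0$ proves the upper bounds on $B_\infty$ in Theorems 3 and 4. Taking $\ell=\alpha L$, with $\alpha>0$ small and fixed, uses boundedly many layers and adds $O(\alpha)$ to the exponent. This proves $\lim_T\overline\gamma_T\le\kappa$ for $M=2$. If every point is regular, take $\mathcal C=Q$. Then (10) bounds every transcript by $\kappa L+O(\sqrt L)$, which gives the last claim of Theorem 3.

## C Rectangles and the Intermediate-Fusion Lower Bound

We use the following theorem (Hörmander, 1973; Stein, 1993, Chapter IX, §1.1). Let $\varphi$ be real and smooth on an open subset of $\mathbb R^k\times\mathbb R^k$. Let $\chi$ be smooth with compact support on which $\det\nabla_\xi\nabla_\zeta^\top\varphi\ne0$. Then, for $\lambda>0$,

$$\Big|\iint e^{i\lambda\varphi(\xi,\zeta)}\chi(\xi,\zeta)g_1(\xi)g_2(\zeta)\,d\xi\,d\zeta\Big|\le C\lambda^{-k/2}\|g_1\|_2\|g_2\|_2.\tag{11}$$

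The constant is uniform over compact smooth families of such phases.

**Lemma 8 (Rectangle bound).** *Let $M=2$. Every regular point has a box neighborhood $R_0$ such that, for all Borel product sets $R=A_1\times A_2\subset R_0$, all $c\in\mathbb R$, and all $t>0$,*

$$|\{x\in R:|f(x)-c|\le t\}|\le Ct|R|^{1-1/\kappa}.\tag{12}$$

*The bound is locally uniform in any additional smooth parameters of $f$.*

*Proof.* Use the coordinates of Appendix B.1. The border coordinate and the $u_m$-directions span a complement of the corresponding null space of $\mathbf H_1$. Hence the $\kappa\times\kappa$ bordered Hessian in $(u_1,u_2)$ is nonsingular. It suffices to prove (12) uniformly on slices with $z$ fixed, since Jensen's inequality then integrates it over $z$. On a slice, write $v=|A_1||A_2|$.

If $\kappa=2$, both $u_m$ are scalar and both derivatives $\partial_{u_m}f$ are bounded away from zero. The measure is at most $Ct\min(|A_1|,|A_2|)\le Ct\sqrt v$.

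Let $\kappa>2$. After doubling $t$, we may assume that $c$ is a value of $f$ on $R_0$. Consider the phase $\varphi=s_1s_2(f-c)$ in the variables $(s_1,u_1)$ and $(s_2,u_2)$, with $s_1,s_2\in[1,2]$. Its mixed Hessian has determinant

$$(s_1s_2)^{\kappa-1}\det\begin{pmatrix}f-c&\nabla_{u_2}f^\top\\ \nabla_{u_1}f&\nabla_{u_1}\nabla_{u_2}^\top f\end{pmatrix}.$$

If $R_0$ is small, this is bounded away from zero on a slightly larger box. By (11),

$$I(\lambda)=\int_{[1,2]^2\times A_1\times A_2}e^{i\lambda\varphi}\qquad\text{satisfies}\qquad|I(\lambda)|\le\min\{v,\ C\lambda^{-\kappa/2}\sqrt v\}.$$

The Fejér kernel

$$t\int_0^{1/t}(1-t\lambda)\cos(\lambda\varphi)\,d\lambda=\frac{1-\cos(\varphi/t)}{(\varphi/t)^2}$$

is nonnegative, and it is at least $1/10$ when $|\varphi|\le4t$. The measure in (12) is therefore at most $10t\int_0^\infty|I(\lambda)|\,d\lambda$. Splitting this integral at $\lambda=v^{-1/\kappa}$ gives $Ctv^{1-1/\kappa}$. Additional parameters are treated exactly as $z$ was. □

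By induction on layers, the inputs producing a given transcript form a product set. These sets are disjoint. By Kraft's inequality, at most $2^B$ transcripts have length at most $B$. Cover a compact set $\mathcal C$ of regular points by finitely many boxes from Lemma 8. Hölder's inequality and the bounded density give

$$\Pr\{X\in\mathcal C,\ \text{length}\le B,\ |f(X)-\hat f|\le t\}\le C_{\mathcal C}\,t\,2^{B/\kappa}.\tag{13}$$

Suppose all transcripts have at most $B$ bits. Choose $\Pr(X\in\mathcal C)\ge1/2$ and $t=2^{-B/\kappa}/(4C_{\mathcal C})$. The excess risk is then at least $t^2/4$.

For expected length, choose $\Pr(X\in\mathcal C)\ge1-\eta$, $t=L\epsilon$, and $B=(1-\eta)\kappa L$. The right side of (13) tends to zero, as does the probability of error exceeding $t$. The length therefore exceeds $B$ with probability at least $1-\eta-o(1)$. Letting $\eta\downarrow0$ completes Theorem 3.

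For Theorem 4, merging all modalities other than $m$ gives $\underline\gamma_\infty\ge\kappa_m$. Next let $k=\min_{m\ne m'}\kappa_{mm'}$ and $R=\prod_mA_m\subset Q$. Near almost every point, apply Lemma 8 to the pair $(m,m+1)$, with indices modulo $M$, and integrate over the frozen blocks. This gives

$$|\{x\in R:|f(x)-c|\le t\}|\le Ct|R|\,(|A_m||A_{m+1}|)^{-1/k}.$$

The geometric mean of these $M$ bounds is $Ct|R|^{1-2/(Mk)}$. The preceding argument now applies with $Mk/2$ in place of $\kappa$.

## D Proof of the Depth Law

Put $n=\kappa-1$, so that $\beta=n/(n+1)$.

### D.1 The upper bound

Theorem 1 covers $T=1$. For $T\ge2$, put

$$K=D^{\beta^{T-1}},\qquad\alpha_{T-i}=2^{-i}K^{1-\beta^{-i}}\quad(0\le i<T).$$

Then $0<\alpha_1<\dots<\alpha_T=1$, and

$$D\alpha_1=2^{1-T}K,\qquad\alpha_{T-i}^{\,n+1}\big/\alpha_{T-i-1}^{\,n}=2^{n-i}K.\tag{14}$$

Choose a compact set of probability at least $1-\eta$ consisting of regular points near which (9) holds. Since the $F_m$ are submersions, $g$ has the same bordered rank as $f$. Fix a grid so fine that Lemma 2 applies to $g$ on the image of each cell meeting this set, with $U=(U_1,U_2)$ being $1/2$-Lipschitz.

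In layer one, each modality sends its cell and $F_m(x_m)$ to accuracy $\epsilon^{\alpha_1}$. This costs $D\alpha_1L+O(1)$ bits. If the cell misses the compact set, both modalities send all coordinates to accuracy $\epsilon$ in layer two. Otherwise, the anchor is now public to accuracy $O(\epsilon^{\alpha_1})$.

Suppose a public ball of radius $O(\epsilon^{\alpha_{t-1}})$ contains $u^*$. Put $j=\lceil\alpha_t/\alpha_{t-1}\rceil$. Each modality sends the Taylor coefficients of $U_m$ of degree below $j$ at the center, to accuracy $\epsilon^{\alpha_t}$. There are at most $nj^n$ bounded coefficients per modality. The resulting public polynomial $\widehat U$ is within $C\epsilon^{\alpha_t}$ of $U$ on the ball.

Select a public $u$ in the ball with $|\widehat U(u)-u|\le C\epsilon^{\alpha_t}$. Such a point exists because $u^*$ qualifies. Then $|U(u)-u|\le2C\epsilon^{\alpha_t}$, and contraction gives $|u-u^*|\le4C\epsilon^{\alpha_t}$. After layer $T$, the head outputs $g(u)$, with error $O(\epsilon)$.

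By (14), the exponent is at most

$$\eta p+D\alpha_1+\sum_{t=2}^T2n\Big(\frac{2\alpha_t}{\alpha_{t-1}}\Big)^n\alpha_t\le\eta p+(1+n4^{n+1})K.$$

Letting $\eta\downarrow0$ proves (7).

### D.2 The hard targets

Write $w=(c,\theta)\in\mathbb R\times\mathbb R^{n-1}$. Let $\mu(w)\in\mathbb R^d$ list the first $d$ monomials in $w$, in order of degree. Since $d\ge n+1$, the list includes $1$ and every coordinate. For $x_1,x_2\in[0,1]^d$, put

$$\Psi(w)=c+\tfrac12\|\theta\|_2^2+\tau\langle x_1+x_2,\mu(w)\rangle.$$

For a polynomial $P$, write $\operatorname{ev}_wP=(P(w),\nabla_\theta P(w))\in\mathbb R^n$. At $\tau=0$, the system $\operatorname{ev}_w\Psi=0$ has the solution $w=0$ with identity Jacobian. Fix $\tau>0$ small. The implicit function theorem gives an analytic solution $w(x)\in[-\frac12,\frac12]^n$ near $Q$, at which the Jacobian $\mathcal J$ of the system is close to the identity. Our target is $f(x)=c(x)$.

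Identify a direction $\xi$ in either modality with the polynomial $\langle\xi,\mu\rangle$. Then

$$\partial_\xi w=-\tau\mathcal J^{-1}\operatorname{ev}_w\xi.\tag{15}$$

Subtracting multiples of the first column from the others shows that

$$\det\big[\operatorname{ev}_wP,\ \operatorname{ev}_w(P\theta_1),\ \dots,\ \operatorname{ev}_w(P\theta_{n-1})\big]=P(w)^n.\tag{16}$$

With $P=1$, these identities show that $w$ is a submersion in each modality.

Differentiating $\Psi(w(x))=0$ gives $\nabla_1f=\nabla_2f=-\tau\mu(w)/\partial_c\Psi$. Because $\mu$ contains $1$ and $w$, the space $\mathcal K_1$ consists exactly of the $\xi$ with $\partial_\xi w=0$. Its codimension is $n$, so the bordered rank is $\kappa$. The vectors $\mu(w)$ span $\mathbb R^d$ as $w$ ranges over any open set, so $D=2d$.

We need one more estimate. Fix $y^1,\dots,y^J\in[0,1]^d$ and put $\mathbf w(x_1)=(w(x_1,y^i))_{i\le J}$. Let $\operatorname{Jac}=\sqrt{\det(\mathbf w'\mathbf w'^\top)}$, where $\mathbf w'$ is the derivative in $x_1$. For fixed $\mathbf w$, the defining equations are affine in $x_1$. By (15), they have rank $nJ$ wherever $\operatorname{Jac}>0$. Each such fiber thus lies in a $(d-nJ)$-dimensional affine section of the cube and has bounded volume. The coarea formula gives

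$$\int_{[0,1]^d}\phi(\mathbf w(x_1))\operatorname{Jac}(x_1)\,dx_1\le C\quad\text{for every probability density }\phi\text{ on }\mathbb R^{nJ}.\tag{17}$$

### D.3 The information gained in one layer

Let $X_1,X_2$ be independent and uniform, and put $W=w(X)$. Consider a code with excess risk at most $\epsilon^2$ and expected length $B$. Let $\Pi_t$ be its transcript after $t$ layers, so that $H(\Pi_T)\le B$. With $h$ denoting differential entropy, define

$$a_t=\max_{m\in\{1,2\}}\{-h(W\mid X_m,\Pi_t)\}\ge0.$$

For $J=1$, the Jacobian in (17) is bounded below. Hence $W$ has a bounded conditional density given either modality, and $a_0\le C$. Conditioning on the transcript lowers entropy by at most $B$. The Gaussian entropy bound gives $h(f(X)\mid\Pi_T)\le-L+C$, and the other coordinates of $W$ lie in unit intervals. Thus

$$a_0\le C,\qquad a_t\le B+C,\qquad a_T\ge L-C.\tag{18}$$

**Lemma 9.** *If $j\ge1$ is an integer with $(4j)^n\le d$, then for $1\le t\le T$,*

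$$a_t\le n!\,j^{-n}B+4nj\,a_{t-1}+C.\tag{19}$$

*Proof.* The hypothesis ensures that $\mu$ contains all monomials of degree at most $2j+1$. Put $J=\binom{j+n}{n}\ge j^n/n!$.

The rectangle property makes $X_1$ and $X_2$ independent given $\Pi_{t-1}$. Given $\Pi_{t-1}$, draw $Y^1,\dots,Y^J$ from the conditional law of $X_2$, independently of one another and of $X_1$. Put $W^i=w(X_1,Y^i)$. Let $S$ consist of $\Pi_{t-1}$ and the word of modality 1 in layer $t$. Then $(Y^i)_i$ is independent of $X_1$ given $S$, so

$$h(X_1\mid S,Y^1,\dots,Y^J)=h(X_1\mid S)\ge-B.$$

Each triple $(X_1,Y^i,S)$ has the law of $(X_1,X_2,S)$. Moreover, $(X_2,S)$ and $(X_2,\Pi_t)$ determine each other. In (17), take $\phi$ to be the product over $i$ of the conditional densities of $W^i$ given $(Y^i,S)$. The integrand divided by $C$ is a subprobability density for $X_1$. Gibbs' inequality therefore gives

$$-B\le J\,h(W\mid X_2,\Pi_t)-\mathbb E\log\operatorname{Jac}+C.\tag{20}$$

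To bound the Jacobian, choose a polynomial $q_i$ of degree at most $j$, with unit coefficient norm, that vanishes at $W^1,\dots,W^{i-1}$. It exists because $i-1<J$, and it can be chosen as a Borel function of those points. The $nJ$ polynomials

$$q_i^2,\ q_i^2\theta_1,\ \dots,\ q_i^2\theta_{n-1}\qquad(1\le i\le J)$$

are directions of bounded norm in $\mathbb R^d$. The $i$th group is annihilated by $\operatorname{ev}_{W^k}$ for $k<i$. On these directions, the derivative $\mathbf w'$ is block triangular. Equations (15)–(16) and the Cauchy–Binet formula give

$$\operatorname{Jac}\ge C^{-1}\prod_{i=1}^J|q_i(W^i)|^{2n}.\tag{21}$$

By the multivariate Remez inequality (Brudnyi & Ganzburg, 1973), a polynomial $q$ of degree at most $j$ and unit coefficient norm satisfies

$$|\{w\in[-\tfrac12,\tfrac12]^n:|q(w)|\le s\}|\le C_{n,j}\,s^{1/j}\qquad(s>0).$$

Consequently, the integral of $|q|^{-1/(2j)}$ over this cube is uniformly bounded. Given $(X_1,\Pi_{t-1})$, the $W^i$ are independent copies of $W$. A second use of Gibbs' inequality gives

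$$-a_{t-1}\le h(W^i\mid X_1,\Pi_{t-1},W^1,\dots,W^{i-1})\le\frac1{2j}\,\mathbb E\log|q_i(W^i)|+C.$$

With (21), this yields $-\mathbb E\log\operatorname{Jac}\le4njJa_{t-1}+C$. In particular, all terms in (20) are finite. Substituting and dividing by $J$ bounds $-h(W\mid X_2,\Pi_t)$ by the right side of (19). Exchanging the modalities completes the proof. □

### D.4 Solving the recursion

Take codes with $\epsilon\to0$ and $B/L\to\underline\gamma_T$. This limit is finite by Theorem 1 and at least $\kappa$ by Theorem 3. Put $\Gamma_t=\limsup a_t/B$ along the sequence. By (18)–(19),

$$\Gamma_0=0,\qquad\Gamma_t\le1,\qquad\Gamma_T\ge1/\underline\gamma_T,\qquad\Gamma_t\le n!\,j^{-n}+4nj\,\Gamma_{t-1}$$

for every integer $j\ge1$ with $(4j)^n\le d$.

Let $A=(n!\,8^n)^\kappa$ and $\delta_t=A\,d^{-\beta^{t-1}}$. We show by induction that $\Gamma_t\le\delta_t$ for $t\ge1$. This is immediate when $\delta_t\ge1$, so assume $\delta_t<1$. Then $d>A$.

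For $t=1$, take $j=\lfloor d^{1/n}/4\rfloor\ge d^{1/n}/8$. This gives $\Gamma_1\le n!\,8^n/d\le\delta_1$.

For $t\ge2$, we have $A/d\le\delta_{t-1}<1$. Take $j=\lfloor\delta_{t-1}^{-1/\kappa}\rfloor\ge1$. It is admissible because $j^n\le d/A\le d/4^n$. Hence

$$\Gamma_t\le(n!\,2^n+4n)\,\delta_{t-1}^{\beta}\le A^{1/\kappa}\delta_{t-1}^{\beta}=\delta_t.$$

It follows that

$$\underline\gamma_T\ge\frac{d^{\beta^{T-1}}}{A}\ge\frac{D^{\beta^{T-1}}}{2A}.$$

Since $A$ depends only on $\kappa$, this proves (8) and completes Theorem 6. □
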